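# LOWER BOUNDS FOR DETERMINISTIC MATRIX-FREE NEWTON-TYPE METHODS WITH POINTWISE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmented Lagrangian SQP, penalty and interior-point methods treat inequality constraints by solving a sequence of equality-constrained quadratic programs. We prove unconditional lower bounds on the number of these solves. The bounds hold for every deterministic method that sees a linear equality constraint only through such solves. The Hessians may be arbitrary bounded coercive operators, the solves are exact, and all other computation is free.

For strongly convex problems in $L^2$ with a pointwise bound, a Slater point and an $L^2$ multiplier of norm at most one, the optimal worst-case error after $k$ solves is of exact order $1/k$. Hence no such method converges linearly, uniformly over this class. In $\mathbb R^n$, a polynomially well-posed linear feasibility problem requires more than $\sqrt n/400$ solves, so interior-point methods are optimal in this model up to a logarithm. For state-constrained control of Poisson's equation in dimension $d\le3$, with controls in a subspace that is accessed only through the solves, the worst-case error is at least of order $k^{-1/2-4/d}$. The $L^2$ bound persists for randomized methods if the solves are inexact at a fixed relative tolerance.

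**Key words.** mesh independence; augmented Lagrangian; SQP; interior-point methods; state constraints; oracle complexity

**AMS subject classifications.** 49M15, 49M37, 65Y20, 90C51, 90C60

## 1. Introduction.

We ask how many equality-constrained quadratic programs are needed to solve

$$\min_{x\in X}\ \tfrac12\|x-x_d\|^2\quad\text{subject to}\quad g(x)=0,\quad Tx\in C. \tag{1.1}$$

Here $X$ is a real Hilbert space, $g$ and $T$ are bounded linear operators, and $C$ is defined by a pointwise bound. Each quadratic program amounts to an *augmented system*

$$\begin{pmatrix}W&g^*\\ g&0\end{pmatrix}\begin{pmatrix}y\\ \zeta\end{pmatrix}=\begin{pmatrix}b\\ c\end{pmatrix}, \tag{1.2}$$

in which the method chooses the Hessian $W$ and the right-hand side.

The question comes from the ALESQP method of Antil, Kouri and Ridzal [3]. ALESQP penalizes $Tx\in C$, keeps $g(x)=0$ explicit, and handles it in a matrix-free way through systems (1.2) whose Hessians can contain the penalty terms. Its authors observe nearly mesh-independent iteration counts in every nested loop, and very little extra work when the tolerances are tightened to machine precision. Their theory gives convergence but no rate. One would like to know whether ALESQP, or any other way of choosing the systems (1.2), guarantees this behavior.

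Local mesh independence is known for semismooth Newton methods applied to control-constrained problems [10]. For state constraints, the difficulty is usually attributed to the low regularity of the multiplier and is addressed by regularization and path-following [9]. Papadopoulos and Hintermüller [17] recently analyzed the mesh dependence of the primal-dual active set method. These results concern particular algorithms.

We show that no deterministic method that accesses $g$ only through (1.2), with bounded coercive $W$, has such a guarantee.

* **Function space (Theorem 5.2).** Let $X=L^2(0,1)$, with constant data, a Slater point and a multiplier of $L^2$ norm at most one. The best worst-case error after $k$ solves lies between $1/(18k)$ and $2/k$. The upper bound uses only $W=I$, so the freedom to choose Hessians gains at most a constant factor. Moreover, each method converges sublinearly on a single fixed problem.
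* **Finite dimensions (Theorem 5.6).** Deciding whether $\ker g\subset\mathbb R^n$ or its orthogonal complement contains a vector with entries in $[1,9\sqrt n]$ takes more than $\sqrt n/400$ solves. Interior-point methods need $O(\sqrt n\log n)$.
* **State constraints (Theorem 7.1).** For Poisson control on $(0,1)^d$, $d\le3$, with suitable constant data and an unknown subspace of admissible controls, the worst-case error is at least $ck^{-1/2-4/d}$. On a planar grid of width $h$, reaching an error below $ch^{5/2}$ takes at least $c/h$ solves.

The closest lower bounds fall into two groups. The first restricts the algorithm. Todd and Ye [20] obtain order $n^{1/3}$ for a class of long-step primal-dual methods. Deza, Nematollahi and Terlaky [8] obtain $\sqrt n$, up to logarithms, for methods that follow the central path. The exponential bounds of [1, 2] concern path-following methods on data of exponential bit length. The second group restricts the available information [14]. It covers matrix-vector products for linear equations [13], affine constraints [16] and matrix games [11], as well as derivatives of an unknown objective [4].

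Our setting differs in three respects. First, the iterates need not follow any path, and $W$ need not be diagonal or come from a barrier. Second, a query is a complete linear solve, so the ill-conditioned linear systems behind the matrix-vector bounds cause no difficulty. Third, the objective and the inequality constraints are completely known. To our knowledge, Theorem 5.6 is the first lower bound in this model that matches the $\sqrt n$ count of Renegar [18].

We borrow the resisting oracle technique from Nemirovsky and Yudin [13, 14], and a reweighting idea from Cohen et al. [7]. Redundant inequalities are also used to slow down a method in [8]. The new ingredient is a chain in which each essential inequality is paired with a redundant one, so that their contributions to the coupling terms of every queried Hessian cancel.

Sections 2 and 3 fix the notation and the model. Section 4 constructs the resisting constraint, and Section 5 derives the two sharp bounds. Section 6 treats penalty subproblems and randomized methods with inexact solves. Section 7 contains the application to optimal control.

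## 2. Notation.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $X$, and give $\mathbb R^n$ the Euclidean structure. For a closed convex set $K$, we denote the projection by $\mathbf P_K$, the normal cone by $N_K$, and the support function by $I_K^*$. An operator $W\in\mathcal L(X)$ is *coercive* if $(Wx,x)\ge c\|x\|^2$ for some $c>0$ and all $x$. It need not be self-adjoint.

The characteristic function of a set $A$ is $1_A$, and $|A|$ is its measure or cardinality. In $\mathbb R^n$, $\mathbf 1$ is the vector of ones, $1_i$ is the $i$th coordinate vector, and inequalities hold entrywise.

## 3. Problem Formulation and Assumptions.

Set $L:=\ker g$ and $K:=T^{-1}(C)$. If $L\cap K\neq\emptyset$, then (1.1) has a unique solution $\bar x$. We call $\bar\lambda\in X$ a *multiplier* if

$$\bar x=\mathbf P_L(x_d+\bar\lambda)\qquad\text{and}\qquad-\bar\lambda\in N_K(\bar x). \tag{3.1}$$

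Conversely, any $\bar x\in K$ that satisfies (3.1) solves (1.1).

**Assumption 3.1** (Access to the Equality Constraint).

* (A1) The data $X$, $x_d$, $T$ and $C$ are known. The closed subspace $L$ is unknown.
* (A2) A *query* is a pair $(W,b)$, where $W\in\mathcal L(X)$ is coercive and $b\in X$. Its *answer* is the unique $x\in L$ whose *residual* $s:=b-Wx$ lies in $L^\perp$.
* (A3) A *method* is a deterministic rule that, for $j=0,1,\dots$, maps the answers from the first $j$ rounds to an output $x^{(j)}\in X$ and a finite list of queries for round $j+1$. It is *sequential* if each list contains one query.

The answer in (A2) exists by the Lax–Milgram lemma. The rule in (A3) need not be continuous or computable, and its outputs need not be feasible. A method that stops is regarded as repeating its last output.

*Remark 3.2* (Methods Covered). Represent the constraint by $g=I-\mathbf P_L:X\to L^\perp$, which is perfectly conditioned. Evaluating $g$ costs one query, and $g^*$ is the inclusion. The solution of (1.2) is $y=c+x$, $\zeta=s$, where $x$ and $s$ are the answer and residual of the query $(W,b-Wc)$.

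In particular, the systems (7.3) and (7.4) of [3], the latter with the exact objective Hessian, are single queries for (1.1). Thus ALESQP with exact solves is a sequential method, whatever its update rules. Newton steps for Moreau–Yosida and barrier formulations are also queries whenever their weights are bounded.

*Remark 3.3* (Scope). Our bounds are worst-case bounds over $L$. They do not apply to solvers that read the entries of $g$ or exploit one particular known operator. They therefore do not contradict the experiments in [3].

The benchmark for our lower bounds is the fast dual method of Beck and Teboulle [6].

**PROPOSITION 3.4.** *There is a sequential method, using only $W=I$, such that $\|x^{(k)}-\bar x\|\le2\|\bar\lambda\|/k$ for all $k\ge1$ whenever (3.1) holds.*

*Proof.* Let $x(\lambda):=\mathbf P_L(x_d+\lambda)$ and $D(\lambda):=\frac12\|x(\lambda)\|^2+I_K^*(-\lambda)$. We have $I_K^*(-\lambda)\ge-(\lambda,\bar x)$, with equality at $\bar\lambda$. Expanding the square gives
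$$D(\lambda)-D(\bar\lambda)\ge\tfrac12\|x(\lambda)-\bar x\|^2.$$
The first term of $D$ has the 1-Lipschitz gradient $x(\lambda)$, which costs one query, and the second term is known. Starting from zero, $j\ge1$ steps of FISTA give $D(\lambda_j)-D(\bar\lambda)\le2\|\bar\lambda\|^2/(j+1)^2$ by [5, Th. 4.4], whose proof holds in Hilbert space. Output $x^{(k)}=x(\lambda_{k-1})$. For $k=1$, the error is $\|\mathbf P_L\bar\lambda\|$. ∎

## 4. A Resisting Equality Constraint.

Algorithm 4.1 runs a given method and builds $L$ along the way. The choice in step 3 is specified in later sections.

---

**Algorithm 4.1** Resisting Chain

**Input:** A method, a length $m\in\mathbb N\cup\{\infty\}$, a vector $e_0\ne0$, and a subspace $F_0\subset X$ with $\dim F_0\le2$.

**for** $j=1,\dots,m$ **do**

1. Obtain the output $x^{(j-1)}$ and the list $\mathcal Q_j$ of queries for round $j$.
2. Set $U_j:=\operatorname{span}\{e_0,o_1,e_1,\dots,o_{j-1},e_{j-1}\}$. Let $F_j$ be spanned by $F_0$, $U_j$, the outputs $x^{(0)},\dots,x^{(j-1)}$, all residuals from earlier rounds, and $b$ and $WU_j$ for all $(W,b)\in\mathcal Q_j$.
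3. Choose nonzero vectors $e_j$ and $o_j$ such that
$$e_j,o_j\in F_j^\perp,\qquad(o_j,e_j)=0,\qquad(Wo_j,e_j)=0\quad\forall\,(W,b)\in\mathcal Q_j. \tag{4.1}$$
4. Set $v_{j-1}:=e_{j-1}+o_j$ and $L_j:=\operatorname{span}\{v_0,\dots,v_{j-1}\}$. Answer the queries in $\mathcal Q_j$ as if $L=L_j$.

**end for**

If $m<\infty$, set $v_m:=e_m$. Let $L_*$ be the closed span of all the $v_j$.

---

*Remark 4.1* (Mechanism). In layer $j$, the vector $\sum_it_iv_i$ has the component $t_je_j+t_{j-1}o_j$. Think of $e_j$ as a tall positive spike and of $o_j$ as the same spike with half of its values negated. A pointwise lower bound then essentially requires $t_j-t_{j-1}\ge0$ and $t_j+t_{j-1}\ge0$. The first inequality propagates along the chain, and the second is redundant. By (4.1), the current Hessian weights them equally, and $(t_j-t_{j-1})^2+(t_j+t_{j-1})^2$ has no coupling term.

### 4.1. Properties of the Chain.

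**LEMMA 4.2.** *The vectors $e_0,o_1,e_1,\dots$ are mutually orthogonal, and hence so are the $v_j$. Let $1\le k\le m$ be finite, and let $L$ be a closed subspace with $L_k\subset L\subset L_*$. Then the answers given in the first $k$ rounds are the true answers for $L$, and*
$$(x^{(i)},e_j)=(x^{(i)},o_j)=0\qquad\text{for }i\le k<j. \tag{4.2}$$
*If the method is sequential, then $\dim F_j\le6j$.*

*Proof.* Orthogonality and (4.2) follow from (4.1) and the definition of $F_j$.

Consider a query $(W,b)$ in round $j\le k$, with answer $x\in L_j\subset L$ and residual $s$. By construction, $s\perp v_0,\dots,v_{j-1}$. Write $x=u+to_j$ with $u\in U_j$. Since $b,Wu\in F_j$, condition (4.1) gives
$$(s,e_j)=(b,e_j)-(Wu,e_j)-t(Wo_j,e_j)=0.$$
For $i>j$ we have $s\in F_i$, so $s\perp e_i,o_i$. Hence $s\perp v_i$ for all $i\ge j$ as well, and $s\in L_*^\perp\subset L^\perp$.

For a sequential method, counting generators in step 2 gives
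$$\dim F_j\le2+(2j-1)+j+(j-1)+1+(2j-1)=6j.\qquad∎$$

## 5. Complexity Theory.

### 5.1. The Optimal Rate in Function Space.

Let $X=L^2(0,1)$ and consider

$$\min_{x\in L}\ \tfrac12\|x+2\|^2\quad\text{subject to}\quad x\ge-1\ \text{ a.e.} \tag{5.1}$$

The point $x=0$ is strictly feasible for every $L$. Let $\mathcal R$ be the class of closed subspaces $L$ for which (5.1) has a multiplier with $\|\bar\lambda\|\le1$.

We first describe a family of members of $\mathcal R$. For $j=1,\dots,m$, fix positive numbers $\gamma_j$ and $\rho_j$ such that

$$\sum_j\rho_j\le\frac12\qquad\text{and}\qquad\sum_j\frac{\Gamma_j^2}{\gamma_j^2}\le\frac1{64},\qquad\text{where }\Gamma_j:=\sum_{i\ge j}\gamma_i^2. \tag{5.2}$$

In particular, $\Gamma_1\le1/64$. Let $\Omega_0=(0,\frac12)$, and let $\Omega_j\subset(\frac12,1)$ be disjoint intervals of length $\rho_j\gamma_j^2$. Given sets $B_j\subset A_j\subset\Omega_j$ with $|A_j|=\rho_j|\Omega_j|$ and $|B_j|=|A_j|/2$, define

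$$e_0:=-1_{\Omega_0},\qquad e_j:=\rho_j^{-1}1_{A_j}-1_{\Omega_j},\qquad o_j:=\rho_j^{-1}(1_{A_j}-2\cdot1_{B_j}). \tag{5.3}$$

These functions are mutually orthogonal. For $j\ge1$ they have mean zero and satisfy $\|o_j\|^2=\gamma_j^2$ and $\|e_j\|^2=(1-\rho_j)\gamma_j^2$. Form $v_j$ and $L_*$ as in Algorithm 4.1.

**LEMMA 5.1.** *For every such choice of sets, $L_*\in\mathcal R$, and the solution of (5.1) is $\bar x=\sum_{j\ge0}v_j=e_0+\sum_{j\ge1}(e_j+o_j)$.*

*Proof.* The function $\bar x\in L_*$ equals $-1$ on $\Omega_0$, equals $-1+2\rho_j^{-1}1_{A_j\setminus B_j}$ on $\Omega_j$, and vanishes elsewhere. It is therefore feasible, and the bound is active on $\Omega_0$ and on each $B_j$.

The function $w_j:=\rho_j1_{B_j}/|B_j|$ satisfies
$$(w_j,e_j)=1-\rho_j,\qquad(w_j,o_j)=-1,\qquad\|w_j\|^2=2/\gamma_j^2.$$
Set $\bar\lambda:=\mu_01_{\Omega_0}+\sum_{j\ge1}\mu_jw_j$, where
$$\mu_j:=\sum_{i\ge j}\|v_i\|^2\prod_{l=j}^i(1-\rho_l)^{-1}\quad(j\ge1),\qquad\mu_0:=1-2\gamma_1^2-2\mu_1.$$
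The products are at most 2 by (5.2). Thus $0\le\mu_j\le4\Gamma_j$ for $j\ge1$, and $0\le\mu_0\le1$. It follows that
$$\|\bar\lambda\|^2\le\tfrac12+32\sum_j\Gamma_j^2/\gamma_j^2\le1.$$
Since $\bar\lambda\ge0$ is supported on the active set, $-\bar\lambda\in N_K(\bar x)$.

For $j\ge1$, with $\mu_{m+1}=0$ if $m<\infty$, we have
$$(\bar\lambda,v_j)=(1-\rho_j)\mu_j-\mu_{j+1}=\|v_j\|^2=(\bar x+2,v_j).$$
Finally, $(\bar\lambda,v_0)=-\frac12\mu_0-\mu_1=\gamma_1^2-\frac12=(\bar x+2,v_0)$. This proves (3.1). ∎

**THEOREM 5.2.** *Consider any method for (5.1) in the sense of Assumption 3.1.*

(a) *For each $k\ge1$, there is $L\in\mathcal R$ such that $\|x^{(k)}-\bar x\|\ge1/(18k)$.*

(b) *There is a single $L\in\mathcal R$ such that $\|x^{(k)}-\bar x\|\ge c/\big((k+1)\log(k+2)\big)$ for all $k\ge1$, where $c>0$ is an absolute constant.*

*The method of Proposition 3.4 has error at most $2/k$ for every $L\in\mathcal R$.*

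*Proof.* We use Lyapunov's convexity theorem [19, Th. 5.5] in the following form. Given finitely many integrable functions on a measurable set $S\subset\mathbb R$ and $\rho\in[0,1]$, there is $A\subset S$ with $\int_Av=\rho\int_Sv$ for each of these functions $v$.

Run Algorithm 4.1 with $F_0=\operatorname{span}\{1\}$ and the functions (5.3). In round $j$, apply Lyapunov's theorem on $\Omega_j$, with fraction $\rho_j$, to a basis of $F_j$. This gives a set $A_j$ of the required measure with $e_j\perp F_j$.

Apply the theorem again on $A_j$, with fraction $1/2$, to a basis of $F_j$ and the functions $W^*e_j$ for $(W,b)\in\mathcal Q_j$. This gives a set $B_j$ of the required measure for which (4.1) holds.

Take $L=L_*$. Lemmas 4.2 and 5.1 and Bessel's inequality yield
$$\|x^{(k)}-\bar x\|^2\ge\sum_{j>k}\|o_j\|^2=\Gamma_{k+1}.$$

For (a), choose
$$m=2k,\qquad\rho_j=\frac1{4k},\qquad\gamma_j^2=\frac1{320k^3}. \tag{5.4}$$
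Then (5.2) holds because $\sum_{i=1}^{2k}i^2\le5k^3$, and $\Gamma_{k+1}=1/(320k^2)>1/(18k)^2$.

For (b), choose $m=\infty$, $\rho_j=2^{-j-1}$ and $\Gamma_j=c^2/(j\log(j+1))^2$. Then
$$\gamma_j^2=\Gamma_j-\Gamma_{j+1}\ge\Big(1-\frac{j^2}{(j+1)^2}\Big)\Gamma_j\ge\frac{3\Gamma_j}{4j}.$$
Since $\sum_j1/(j\log^2(j+1))<\infty$, condition (5.2) holds for small $c$. ∎

*Remark 5.3* (One Explicit Problem for All Pointwise Methods). Suppose that every $W$ is a multiplication operator. Suppose also that the weights, right-hand sides and outputs are constant on the set where all earlier answers vanish. This holds for rules built from pointwise operations and globally computed scalars, such as ALESQP with exact solves and zero initial guesses.

In this case, the weights of round $j$ and all elements of $F_j$ are constant on $\Omega_j$. Hence (4.1) holds for any sets of the prescribed measures. Taking $A_j$ and $B_j$ to be intervals gives one explicit problem on which (b) holds for all these methods at once.

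### 5.2. Nearly Nonnegative Vectors.

Lyapunov's theorem is not available in $\mathbb R^n$. We replace it by coordinate vectors with small corrections. The next lemma is a variant of the leverage score reweighting in [7].

**LEMMA 5.4.** *Let $V\subset\mathbb R^n$ be a subspace, $G\subset\{1,\dots,n\}$ and $\theta>0$, with $\theta|G|>\dim V$. Then there exist $i\in G$ and a vector $c$ supported in $G$ such that*
$$1_i-c\in V^\perp,\qquad\|c\|_\infty\le\theta,\qquad\|c\|^2\le\theta.$$

*Proof.* We may assume $V\ne\{0\}$. Let $a_l^\top$ be the rows of a matrix whose columns form a basis of $V$. For $\delta>0$, maximize
$$\theta\sum_{l\in G}\log\omega_l-\log\det M,\qquad M:=\delta I+\sum_{l\in G}\omega_la_la_l^\top,$$
over $\omega\in(0,1]^G$. A maximizer exists because the objective tends to $-\infty$ as $\min_l\omega_l\to0$.

At the maximizer, the numbers $\tau_l:=\omega_la_l^\top M^{-1}a_l$ satisfy $\tau_l\le\theta$, with equality if $\omega_l<1$. Since $\sum_l\tau_l\le\dim V<\theta|G|$, some $i\in G$ has $\omega_i=1$.

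Set $c_l:=\omega_la_l^\top M^{-1}a_i$ for $l\in G$. The Cauchy–Schwarz inequality gives $|c_l|\le\sqrt{\omega_l\tau_l\tau_i}\le\theta$. Moreover,
$$\|c\|^2\le\sum_{l\in G}\omega_l(a_l^\top M^{-1}a_i)^2\le a_i^\top M^{-1}a_i\le\theta,$$
$$\Big\|a_i-\sum_{l\in G}c_la_l\Big\|^2=\|\delta M^{-1}a_i\|^2\le\delta\,a_i^\top M^{-1}a_i\le\delta\theta.$$
Let $\delta\to0$ along a sequence for which $i$ is fixed and $c$ converges. ∎

To sustain order $\sqrt n$ rounds, we must keep the corrections from accumulating. We do so by making each new vector orthogonal to the accumulated corrections and by freezing the coordinates in which they have become large.

**PROPOSITION 5.5.** *Let $\sqrt n\ge400m$ and $\eta:=1/(2\sqrt n)$. Suppose that in rounds $j=1,\dots,m$ we are given a matrix $\hat W_j$ and a subspace $\hat F_j\subset\mathbb R^n$ with $\dim\hat F_j\le6m$, both possibly depending on our earlier choices. Then we can choose $\hat e_j,\hat o_j,\hat w_j\in\hat F_j^\perp\cap\mathbf 1^\perp$ in round $j$ such that vectors from different rounds are orthogonal and*

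$$(\hat o_j,\hat e_j)=(\hat W_j\hat o_j,\hat e_j)=0,\qquad\|\hat e_j\|^2=3,\qquad\|\hat o_j\|^2\le6, \tag{5.5a}$$
$$(\hat w_j,\hat e_j)=1,\qquad(\hat w_j,\hat o_j)=-1, \tag{5.5b}$$
$$\sum_{l\le j}(\hat e_l+\hat o_l)\in[-\eta,4+\eta]^n,\qquad\sum_{l\le j}\hat w_l\in[-\eta,4+\eta]^n. \tag{5.5c}$$

*Proof.* Let $\theta:=\eta/8$. We maintain vectors $P$ and $Q$, initially zero, such that after $j$ rounds
$$\|P\|_\infty,\ \|Q\|_\infty\le\eta\qquad\text{and}\qquad\|P\|^2,\ \|Q\|^2\le6j\eta. \tag{5.6}$$

*Three spikes.* In round $j$, we apply Lemma 5.4 three times in succession. Each application produces an index $i$, a correction $c$, and a unit vector $\xi=\nu(1_i-c)$ with $\nu>0$, which we call a spike. Since $\|1_i-c\|\ge1-\theta$, we have $\nu\le4/3$.

In each application, $V$ is spanned by $\hat F_j$, $\mathbf 1$, $P$, $Q$ and all earlier spikes. The set $G$ consists of those $l$ with $|P_l|,|Q_l|\le\eta/2$ that are not indices of earlier spikes. By (5.6), the number of excluded indices is at most
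$$2\cdot\frac{6m\eta}{(\eta/2)^2}+3m=96m\sqrt n+3m\le\frac n2.$$
Hence $\theta|G|\ge\sqrt n/32>12m\ge\dim V$, and the lemma applies.

*The vectors of round $j$.* Denote the three new orthonormal spikes by $\xi_r=\nu_r(1_{i_r}-c_r)$, $r=1,2,3$, and set $\hat e_j:=\xi_1+\xi_2+\xi_3$. The two equations
$$\sum_r\sigma_r=0,\qquad\sum_r\sigma_r(\hat W_j\xi_r,\hat e_j)=0$$
have a nonzero solution $\sigma\in\mathbb R^3$. After scaling and relabeling, $\sigma_1=\min_r\sigma_r=-1$. Set $\hat o_j:=\sum_r\sigma_r\xi_r$ and $\hat w_j:=\xi_1$. The numbers $1+\sigma_r$ are nonnegative and sum to 3, so
$$3+\|\hat o_j\|^2=\sum_r(1+\sigma_r)^2\le9.$$
This proves (5.5a) and (5.5b).

*The corrections.* At the end of the round, add $\Delta P:=\sum_r(1+\sigma_r)\nu_rc_r$ to $P$, and add $\nu_1c_1$ to $Q$. The coefficients in $\Delta P$ are nonnegative and sum to at most 4. Thus $\|\Delta P\|_\infty\le4\theta=\eta/2$. Since $\Delta P$ is supported where $|P_l|\le\eta/2$, the bound $\|P\|_\infty\le\eta$ is preserved.

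Because $1_{i_r}-c_r\perp P$, we also have $|(P,c_r)|=|P_{i_r}|\le\eta/2$. Therefore
$$\|P+\Delta P\|^2\le\|P\|^2+4\eta+16\theta=\|P\|^2+6\eta.$$
The same argument applies to $Q$, which proves (5.6).

Finally, $P+\sum_{l\le j}(\hat e_l+\hat o_l)$ and $Q+\sum_{l\le j}\hat w_l$ are combinations of distinct coordinate vectors with coefficients in $[0,4]$. This gives (5.5c). ∎

### 5.3. The Square Root Bound.

A subspace of $\mathbb R^n$ and its orthogonal complement cannot both contain a strictly positive vector. We consider the problem of deciding which of the following statements holds, given that one of them does:

* (P) $L$ contains a vector in $[1,9\sqrt n]^n$.
* (D) $L^\perp$ contains a vector in $[1,9\sqrt n]^n$.

The constraints $x\in L$, $x\ge\mathbf 1$ are feasible in case (P). In case (D), every $x\in L$ has a nonpositive entry and so violates them by at least one.

**THEOREM 5.6.** *Every deterministic sequential method that distinguishes (P) from (D) makes more than $\sqrt n/400$ queries on some instance. Conversely, $O(\sqrt n\log n)$ queries with diagonal $W$ suffice for $n\ge2$.*

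*Proof.* At least one query is clearly needed. Suppose that $k$ queries suffice, where $1\le k\le\sqrt n/400$. Run Algorithm 4.1 with $m=k$, $F_0=\{0\}$ and the unit vector $e_0=2\eta\mathbf 1$. The outputs $x^{(j)}$ play no role and may be taken to be zero. By the dimension bound in Lemma 4.2, Proposition 5.5 supplies vectors $e_j=\hat e_j$ and $o_j=\hat o_j$ for step 3.

Define
$$p:=e_0+\sum_{j=1}^k(e_j+o_j)=\sum_{j=0}^kv_j\in L_*,\qquad q:=e_0+\sum_{j=1}^k\hat w_j.$$
By (5.5b), $(q,v_j)=1-1=0$ for $0\le j<k$. Hence $q\in L_k^\perp$. By (5.5c), the entries of $p/\eta$ and $q/\eta$ lie in $[1,8\sqrt n+3]\subset[1,9\sqrt n]$.

Thus $L_*$ satisfies (P) and $L_k$ satisfies (D). By Lemma 4.2, the method receives the same answers for both, which is a contradiction.

For the upper bound, consider the linear program
$$\min\ t\quad\text{subject to}\quad x\in L,\quad(1-t)\mathbf 1\le x\le(9\sqrt n+t)\mathbf 1,\quad t\le3.$$
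Its value is at most 0 in case (P) and at least 1 in case (D). Its feasible set has diameter polynomial in $n$, and all slacks at $(x,t)=(0,2)$ are at least one. The logarithmic barrier has parameter $2n+1$, so the standard two-phase path-following method determines the value to within $1/4$ in $O(\sqrt n\log n)$ Newton steps [15, Ch. 3]. The $x$-block of the barrier Hessian is diagonal and positive. Block elimination therefore solves each Newton system with two queries. ∎

*Remark 5.7* (Determinism). We do not claim Theorem 5.6 for randomized methods. The hard subspaces have dimension $O(\sqrt n)$, which is a favorable regime for the randomized method of Lee and Sidford [12], whose iteration count is governed by the square root of that dimension.

## 6. Extensions.

### 6.1. The Augmented Lagrangian Subproblem.

A large penalty parameter keeps the number of outer iterations small. Theorem 5.2 shows that the cost must then reappear in the subproblem. Let $x_r$ solve the augmented Lagrangian subproblem for (5.1) with zero multiplier estimate,
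$$\min_{x\in L}\ \tfrac12\|x+2\|^2+\tfrac r2\|\max\{0,-1-x\}\|^2.$$

**COROLLARY 6.1.** *If a method achieves $\|x^{(k)}-x_r\|\le1/(2\sqrt r)$ for all $L\in\mathcal R$, where $k\ge1$, then $k\ge\sqrt r/18$.*

*Proof.* With $\lambda_r:=r\max\{0,-1-x_r\}$, we have $x_r-\bar x=\mathbf P_L(\lambda_r-\bar\lambda)$. Feasibility and complementarity at $\bar x$ give
$$\|x_r-\bar x\|^2=(\lambda_r-\bar\lambda,x_r-\bar x)\le(\lambda_r-\bar\lambda,x_r+1)\le\frac{(\bar\lambda,\lambda_r)-\|\lambda_r\|^2}{r}\le\frac1{4r}.$$
Hence $\|x^{(k)}-\bar x\|\le r^{-1/2}$ on $\mathcal R$, and Theorem 5.2(a) applies. ∎

### 6.2. Randomized Methods with Inexact Solves.

Matrix-free methods usually solve (1.2) iteratively. We call $x\in L$ a *$\tau$-accurate answer* to $(W,b)$ if
$$\|\mathbf P_L(b-Wx)\|\le\tau\,(\|b\|+\|W\|\,\|x\|).$$
A randomized method is one whose rule depends measurably on a random seed.

**THEOREM 6.2.** *Let $k,q\in\mathbb N$ and $\tau\in(0,1]$. There is a mesh of $(0,1)$ with $O(k^5q/\tau^2)$ cells that has the following property. For every randomized method with at most $q$ queries per round, there exist a subspace $L\in\mathcal R$ of piecewise constant functions and a rule for giving $\tau$-accurate answers such that $\|x^{(k)}-\bar x\|\ge1/(18k)$ with probability at least $9/10$.*

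*Proof.* Use the parameters (5.4) and set $M:=\lceil420k^3q/\tau^2\rceil$. Divide each $\Omega_j$, $j\ge1$, into $M$ equal groups of $8k$ equal cells. Independently in each group, select an ordered pair of distinct cells uniformly at random. Put both cells in $A_j$ and the first in $B_j$. Lemma 5.1 applies to every outcome.

Each of $e_j$ and $o_j$ is a sum of $M$ independent centered pieces with disjoint supports and equal norms. If $y$ is one of these functions and $v$ is independent of it, Chebyshev's inequality gives
$$\Pr\big(|(v,y)|>\epsilon\|v\|\|y\|\big)\le\frac1{\epsilon^2M}. \tag{6.1}$$
The same estimate holds for $y=o_j$ conditionally on $A_j$, and for $y=y_*:=\sum_{j>k}(e_j+o_j)$. We take $\epsilon:=\tau/\sqrt{6k}\le1/2$.

Fix the seed, and answer round $j$ as if $L=L_j$. A query $(W,b)$ in that round depends only on the layers before $j$. Its residual $s$ depends only on the layers up to $j$. We may therefore apply (6.1) to the following pairs:

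* $(b,e_j)$, and $(Wu,e_j)$ for each $u\in\{e_0,o_1,\dots,e_{j-1}\}$;
* $(W^*e_j,o_j)$;
* $(s,e_i)$ and $(s,o_i)$ for $i>j$.

We also apply it once to $(v_*,y_*)$, where $v_*:=x^{(k)}-(\bar x-y_*)$. There are at most $7k^2q$ pairs in total. Hence, with probability at least $9/10$, none of the exceptional events occurs. Assume this from now on.

Let $x$ be the answer to $(W,b)$, and put $S:=\|b\|+\|W\|\|x\|\ge\|s\|$. Expanding $x$ in the $2j$ orthogonal vectors $e_0,o_1,\dots,e_{j-1},o_j$ gives
$$|(s,e_j)|\le\epsilon\sqrt{2k}\,S\,\|e_j\|.$$
The residual is orthogonal to $v_0,\dots,v_{j-1}$. The remaining $v_i$ lie in the span of $e_j$ and at most $4k$ later vectors $e_i,o_i$. Thus
$$\|\mathbf P_{L_*}s\|^2\le(2k+4k)\,\epsilon^2S^2=\tau^2S^2,$$
so all answers are $\tau$-accurate for $L_*$. Moreover,
$$\|x^{(k)}-\bar x\|^2=\|v_*-y_*\|^2\ge\tfrac34\|y_*\|^2\ge\tfrac34\cdot\tfrac74\,\Gamma_{k+1}\ge\frac1{(18k)^2}.$$

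Define the answering rule in round $j$ to return the answer for $L_j$ when it is $\tau$-accurate for $L_*$, and the exact answer otherwise. Averaging over the seed and the finitely many outcomes yields the required $L$. ∎

## 7. Application to State-Constrained Control.

In (5.1), the operator $T$ is the identity. In elliptic control it is a compact embedding, which limits the height of the spikes. We show that linear convergence remains impossible.

Let $\Omega=(0,1)^d$ with $d\le3$, and let $\alpha,\beta>0$. Given a closed subspace $Z_{\rm ad}\subset L^2(\Omega)$, we consider

$$\min_{u,z}\ \tfrac12\|u+1\|_{L^2(\Omega)}^2+\tfrac\alpha2\|z\|_{L^2(\Omega)}^2 \tag{7.1a}$$
$$\text{subject to}\quad-\Delta u=z\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad z\in Z_{\rm ad}, \tag{7.1b}$$
$$u\ge-\beta\ \text{ in }\Omega. \tag{7.1c}$$

The pair $(0,0)$ is a Slater point for every $Z_{\rm ad}$. The method knows everything except $Z_{\rm ad}$.

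Eliminating $z$ turns (7.1) into (1.1), with $X=H^2(\Omega)\cap H_0^1(\Omega)$, $L=(-\Delta)^{-1}Z_{\rm ad}$, and
$$(u,v):=(u,v)_{L^2}+\alpha(\Delta u,\Delta v)_{L^2},\qquad(x_d,v):=-(1,v)_{L^2}.$$
Minimizing a quadratic in $(u,z)$ subject to (7.1b) is one query, provided that its Hessian is bounded and coercive on the solutions of the PDE. The output control is $z^{(k)}=-\Delta x^{(k)}$.

We also consider the standard finite difference version of (7.1) on a uniform grid of width $h$, in which integrals are replaced by $h^d$ times nodal sums. In both settings, $\|u\|$ is equivalent to $\|\Delta u\|_{L^2}$, uniformly in $h$.

**THEOREM 7.1.** *There is $\beta_0=\beta_0(\alpha,d)>0$ such that, for each $\beta\in(0,\beta_0]$, the following statements hold with positive constants $c$ and $h_0$ depending only on $\alpha$, $\beta$ and $d$.*

(a) *For every deterministic sequential method and every $k\ge1$, there is a subspace $Z_{\rm ad}\subset C_c^\infty(\Omega)$ of dimension $2k+1$ such that*
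$$\|z^{(k)}-\bar z\|_{L^2}\ge c\,k^{-1/2-4/d}.$$

(b) *For $h\le h_0$ and every deterministic sequential method for the discrete problem, there is a subspace $Z_{\rm ad}$ such that*
$$\|z^{(k)}-\bar z\|_{L^2}\ge c\,h^{2+d/4}\qquad\text{for all }k\le c\,h^{-d/2}.$$

*Proof.* Fix $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on $\Omega':=[\frac14,\frac34]^d$. Choose $\beta_0$ so that $4\beta_0\|\chi\|^2\le(1,\chi)_{L^2}$, both in the continuous setting and on all sufficiently fine grids. Set
$$e_0:=-\beta\chi,\qquad a:=(x_d,e_0)=\beta(1,\chi)_{L^2}\ge4\|e_0\|^2.$$

*Step 1: Bump functions.* We use orthonormal functions $\varphi_1,\dots,\varphi_n\in X$ with disjoint supports in $\Omega'$, and points $\omega_i$, such that
$$0\le\varphi_i\le H=\varphi_i(\omega_i),\qquad c_1n^{1/2-2/d}\le H\le c_2,\qquad\sqrt n\ge800k. \tag{7.2}$$
The constants $c_1$ and $c_2$ depend only on $\alpha$ and $d$.

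For (a), divide $\Omega'$ into $n=\lceil(800k)^{2/d}\rceil^d$ cubes with side $\ell$ and centers $\omega_i$. Fix $\varphi\in C_c^\infty((-\frac12,\frac12)^d)$ with $0\le\varphi\le1=\varphi(0)$, and let $\varphi_i:=H\varphi((\cdot-\omega_i)/\ell)$. Normalization requires
$$H^{-2}=\ell^d\|\varphi\|_{L^2}^2+\alpha\ell^{d-4}\|\Delta\varphi\|_{L^2}^2,$$
which gives (7.2).

For (b), let the $\omega_i$ be the nodes in $\Omega'$ whose indices are all multiples of three, and let $\varphi_i$ be $H$ times the corresponding nodal unit vector. The discrete Laplacians of these vectors have disjoint supports, and $H^{-2}=h^d+\alpha(4d^2+2d)h^{d-4}$. The number $n$ is of order $h^{-d}$. We take $k:=\lfloor\sqrt n/800\rfloor$, which is positive for small $h$.

*Step 2: The chain.* Let $\Phi:\mathbb R^n\to X$ be the isometry $\Phi y=\sum_iy_i\varphi_i$. With $m=2k$ and $\eta=1/(2\sqrt n)$, define
$$\kappa:=\min\Big\{\frac a{6\beta},\frac\beta{8c_2^2}\Big\},\qquad\delta:=\frac{\kappa H\eta}m,\qquad\epsilon:=\frac{\delta H\eta}\beta.$$
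These choices ensure that
$$\epsilon\le\tfrac18\qquad\text{and}\qquad6m\delta^2/a\le\epsilon. \tag{7.3}$$

Run Algorithm 4.1 with $F_0=\operatorname{span}\{x_d\}$. In round $j$, apply Proposition 5.5 to $\hat F_j=\Phi^*F_j$ and $\hat W_j=\Phi^*W\Phi$. Then $e_j:=\delta\Phi\hat e_j$ and $o_j:=\delta\Phi\hat o_j$ satisfy (4.1). Take $Z_{\rm ad}:=-\Delta L_*$.

Up to a constant, the objective at $u=\sum_{j=0}^mt_jv_j$ is
$$\psi(t_0)+\frac12\sum_{j=1}^m\big(t_{j-1}^2\|o_j\|^2+t_j^2\|e_j\|^2\big),\qquad\psi(t):=\tfrac12\|e_0\|^2t^2-at. \tag{7.4}$$
From now on, $t_j$ denotes the coefficients of the optimal state $\bar u$.

*Step 3: Consequences of feasibility.* Evaluating (7.1c) at the points $\omega_i$ gives
$$\beta(1-t_0)\mathbf 1+\delta H\sum_{l=1}^m(t_{l-1}\hat o_l+t_l\hat e_l)\ge0.$$
Taking the inner product with $\mathbf 1$ shows that $t_0\le1$. Next take the inner product with $\eta\mathbf 1+\sum_{l\le j}\hat w_l$, which is nonnegative by (5.5c). By (5.5b), the sum telescopes:
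$$\beta(1-t_0)\eta n+\delta H(t_j-t_0)\ge0.$$
Since $\eta^2n=1/4$, this reads
$$t_j\ge t_0-\frac{1-t_0}{4\epsilon},\qquad j=1,\dots,m. \tag{7.5}$$

*Step 4: Consequences of optimality.* By (5.5c) and (7.2),
$$(1-\epsilon)\sum_{j=0}^mv_j\ge-(1-\epsilon)(\beta+\delta H\eta)=-\beta(1-\epsilon^2),$$
so this function is feasible. Comparing it with $\bar u$ in (7.4), and using (5.5a), we obtain
$$\psi(t_0)\le\psi(1-\epsilon)+\tfrac92m\delta^2.$$
On $(-\infty,1]$ we have $\psi'\le-3a/4$. Together with (7.3), this gives
$$1-t_0\le\epsilon+6m\delta^2/a\le2\epsilon.$$
Now (7.5) implies that $t_j\ge\frac34-\frac12=\frac14$ for every $j$.

*Step 5: The error.* For every $i\le k$, (4.2) and Bessel's inequality give
$$\|x^{(i)}-\bar u\|^2\ge\sum_{j=k+1}^{2k}t_j^2\|e_j\|^2\ge\frac{3k\delta^2}{16}=\frac{3\kappa^2H^2}{256\,kn}\ge\frac{3\kappa^2c_1^2}{256}\,\frac{n^{-4/d}}k.$$
In case (a), $n$ is of order $k^2$. In case (b), $n$ is of order $h^{-d}$ and $k$ is of order $h^{-d/2}$. Both claims follow from the equivalence of $\|u\|$ and $\|\Delta u\|_{L^2}$. ∎

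*Remark 7.2* (Algebraic Rates Are Attainable). Since $X$ embeds into $C(\overline\Omega)$, the set $K$ contains a ball of some radius $\varrho>0$ about the origin. The sum rule for normal cones therefore provides a multiplier, and (3.1) gives
$$\varrho\|\bar\lambda\|\le-(\bar\lambda,\bar u)=(x_d-\bar u,\bar u)\le\tfrac14\|x_d\|^2.$$
Proposition 3.4 then yields an error of $O(1/k)$, uniformly in $Z_{\rm ad}$. Thus the optimal worst-case number of solves for accuracy $\varepsilon$ in (7.1) lies between constant multiples of $\varepsilon^{-2d/(d+8)}$ and $\varepsilon^{-1}$. In contrast to Theorems 5.2 and 5.6, we do not prove a matching upper bound for this class.
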